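\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Stwo}{\Sigma_2^p}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{The Sparsity Frontier for Equitable Division of a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of a path of indivisible goods into connected bundles among agents with binary additive valuations. An instance is \emph{$(a,b)$-sparse} if no agent approves more than $a$ goods and no good is approved by more than $b$ agents. Misra, Sonar, Vaidyanathan, and Vaish proved that fairness and efficiency are NP-hard to combine in sparse instances, and asked where the hardness begins. We answer this question for every pair $(a,b)$ and five requirements: non-wastefulness alone, and each of equitability up to one good (EQ1) and envy-freeness up to one good (EF1) together with either non-wastefulness or Pareto optimality. The five frontiers are all different, and the two problems involving Pareto optimality are $\Stwo$-complete wherever they are hard. In particular, deciding whether an EQ1 and Pareto optimal allocation exists takes polynomial time for $a\le 2$, and is $\Stwo$-complete for $a=3$ even if each good is approved by a single agent. We also show that the existence of a non-wasteful EQ1 allocation can be decided in polynomial time if each agent approves one interval, and is NP-complete to decide if two intervals are allowed.
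\end{abstract}

\section{Introduction}

Time slots on a machine and offices along a corridor are resources that lie on a line, and their users usually want contiguous shares. Such problems are modeled by a \emph{path} of indivisible goods, of which each agent must receive a connected part \citep{BCE17,S19}. One would like the allocation to be both fair and efficient. Two standard fairness notions are \emph{equitability up to one good} (EQ1) and \emph{envy-freeness up to one good} (EF1). Two standard efficiency notions are \emph{non-wastefulness} (NW) and \emph{Pareto optimality} (PO).

\citet{MSVV21} showed that a connected EQ1 allocation of a path always exists and is easy to find. They also showed that the existence problem becomes NP-hard once efficiency is required, even for very simple preferences. In their instances, valuations are binary and \emph{$(a,b)$-sparse} for small constants $a$ and $b$: an agent approves at most $a$ goods, and a good has at most $b$ approvers. Their hardness theorems are stated for $(4,4)$-sparse instances in the case of NW and for $(6,4)$-sparse instances in the case of PO. They noted that $a=1$ is easy, and asked for the complexity of the cases in between. They also asked whether their algorithm for agents who approve a prefix or a suffix of the path has a counterpart for arbitrary intervals.

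\step{Our Contributions:} We determine how far these hardness results for NW and PO can be improved. All of our results concern connected allocations of a path under binary additive valuations. Table~\ref{tab:results} summarizes them.

\begin{enumerate}
\item \textbf{Hardness beyond NP for Pareto optimality}: Deciding whether an EQ1+PO allocation exists is $\Stwo$-complete for $(3,1)$-sparse instances. The same holds for EF1+PO for $(4,2)$-sparse and for $(6,1)$-sparse instances (Theorem~\ref{thm:PO}). To our knowledge, only NP-hardness was known, even without sparsity. These problems were stated to be NP-complete by \citet{MSVV21}; our result shows that they are not in NP unless the polynomial hierarchy collapses.

\item \textbf{Hardness for non-wastefulness}: The problems NW, EQ1+NW, and EF1+NW are NP-complete for $(3,3)$-sparse instances. With at most two approvers per good, EF1+NW is NP-complete for $a=4$ and EQ1+NW for $a=5$ (Theorem~\ref{thm:NW}).

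\item \textbf{Matching positive results}: For every pair $(a,b)$ not covered by these lower bounds, the corresponding existence problem is solvable in polynomial time (Theorems~\ref{thm:POeasy} and~\ref{thm:NWeasy}). For EF1+PO, the answer in these cases is always yes.

\item \textbf{Structured preferences}: EQ1+NW is solvable in polynomial time when each agent approves a single interval, with no sparsity assumption (Theorem~\ref{thm:interval}). The hard instances of Theorem~\ref{thm:NW} use at most two intervals per agent.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Requirement & Known NP-hard at & Minimal hard pairs & Hard cases & All other $(a,b)$\\
\midrule
NW & $(4,3)$ & $(3,3)$ & NP-complete & in P\\
EF1+NW & $(4,4)$ & $(3,3)$, $(4,2)$ & NP-complete & in P\\
EQ1+NW & $(4,4)$ & $(3,3)$, $(5,2)$ & NP-complete & in P\\
EF1+PO & $(5,4)$ & $(4,2)$, $(6,1)$ & $\Stwo$-complete & always exists\\
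EQ1+PO & $(6,4)$ & $(3,1)$ & $\Stwo$-complete & in P\\
\bottomrule
\end{tabular}
\caption{Deciding existence for $(a,b)$-sparse binary instances. A pair is hard if it is coordinatewise at least a minimal hard pair. In the second column, the first entry is due to \citet{KRS24}, and the others come from the constructions of \citet{MSVV21}.}
\label{tab:results}
\end{table}

\section{Related Work}

Connected division of indivisible goods was studied by \citet{BCE17} for general graphs and by \citet{S19} for paths. For monotone valuations on a path, each of EF1 \citep{BCF22,I23} and EQ1 \citep{MSVV21} can be achieved on its own. \citet{IP19} showed that EF1 and PO can be incompatible on a path, even for binary valuations. They proved that the existence problem is NP-hard, leaving its $\Stwo$-completeness open. Our gadgets for EF1+PO are sparse adaptations of their counterexample. Agents whose only role is to cut the path into separate parts appear in their work and in that of \citet{MSVV21}.

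The closest work on sparsity is by \citet{KRS24}, who improved the hardness of NW from $(4,4)$ to $(4,3)$. They also gave hardness and approximation results for welfare maximization, and \citet{BDD26} studied welfare maximization on other graph classes. Non-wastefulness alone is closely related to the rainbow covering problem of \citet{ABC15}. Our algorithm for intervals adapts a technique of \citet{DH11} for scheduling jobs of equal length.

Without connectedness, the existence of an exactly envy-free and Pareto optimal allocation is $\Stwo$-complete to decide, both for logically represented preferences \citep{BL08} and for additive ones \citep{KBKZ09}. The relaxed notions are easier in that setting. An EF1+PO allocation always exists for additive valuations \citep{CKM19}, and EQ1+PO is solvable in polynomial time for binary valuations \citep{FSVX19}. Connectedness alone therefore raises the binary problems from P to $\Stwo$-complete.

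\section{Preliminaries}

There are $n\ge1$ \emph{agents} and $m\ge 1$ \emph{goods} $v_1,\dots,v_m$, which lie on a path in this order. A \emph{bundle} is a possibly empty interval of goods. A \emph{partial allocation} $A$ gives the agents pairwise disjoint bundles $A_i$, and it is an \emph{allocation} if every good is assigned. Agent $i$ \emph{approves} a set $D_i$ of goods and values a set $S$ at $u_i(S)=|S\cap D_i|$. Its \emph{utility} in $A$ is $u_i(A_i)$. Following \citet{MSVV21}, we assume that every good has an approver. An instance is \emph{$(a,b)$-sparse} if $|D_i|\le a$ for all $i$ and every good has at most $b$ approvers.

\step{Fairness notions:} An allocation $A$ is EQ1 (respectively, EF1) if for all agents $i,j$ with $A_j\ne\emptyset$, some good $v\in A_j$ satisfies $u_i(A_i)\ge u_j(A_j\setminus\{v\})$ (respectively, $u_i(A_i)\ge u_i(A_j\setminus\{v\})$). Since valuations are binary,
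\begin{itemize}
\item $A$ is EQ1 if and only if $u_j(A_j)\le u_i(A_i)+1$ for all $i,j$, and
\item $A$ is EF1 if and only if $u_i(A_j)\le u_i(A_i)+1$ for all $i,j$.
\end{itemize}

\step{Efficiency notions:} We say that $B$ \emph{weakly dominates} $A$ if $u_i(B_i)\ge u_i(A_i)$ for all $i$, and that it \emph{dominates} $A$ if, in addition, some inequality is strict. An allocation $A$ is
\begin{itemize}
\item \emph{Pareto optimal} (PO) if no allocation dominates it, and
\item \emph{non-wasteful} (NW) if $A_i\subseteq D_i$ for all $i$, that is, if the utilities sum to $m$.
\end{itemize}
Let $k=\lfloor m/n\rfloor$. In an NW allocation, utilities equal bundle sizes. Hence an NW allocation is EQ1 exactly when all bundles have size $k$ or $k+1$.

\step{Completions and matchings:} The \emph{completion} of a nonempty partial allocation adds each unassigned good to the nearest nonempty bundle on its left, or to the leftmost nonempty bundle if there is none on its left. This lowers no utility. Thus, an allocation that is dominated by a partial allocation is not PO, and every partial allocation is weakly dominated by a PO allocation. A \emph{matching} is a partial allocation in which every nonempty bundle is a single good approved by its owner.

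\step{Rooms and walls:} Our reductions specify a list of subpaths called \emph{rooms}. The path consists of these rooms, in any order, with a \emph{wall} immediately before each room. A wall is a pair of adjacent goods approved only by a new \emph{wall agent}, who approves nothing else. If all wall agents hold their walls, then every other bundle lies inside one room.

\section{Hardness Results for Fair and Efficient Allocations}

\subsection{Pareto Optimal Allocations}

To be Pareto optimal, a fair allocation must rule out every improvement, including the unfair ones. We construct instances in which the utilities of a fair allocation encode an assignment to one set of variables, while an improvement is free to choose the values of the remaining variables.

\begin{theorem}\label{thm:PO}
For a path and binary valuations, it is $\Stwo$-complete to decide whether there is a connected allocation that is
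\textup{(a)} EQ1 and PO, for $(3,1)$-sparse instances;
\textup{(b)} EF1 and PO, for $(4,2)$-sparse instances;
\textup{(c)} EF1 and PO, for $(6,1)$-sparse instances.
\end{theorem}

We reduce from the following $\Stwo$-complete problem \citep{S76,W76}. Given a 3-CNF formula $\varphi$ and a subset $X$ of its variables, is there an assignment $\alpha$ of $X$ that does not extend to a satisfying assignment of $\varphi$?

We first add a variable $z$ that switches the formula on and off. Replace each clause $C=(\lambda_1\vee\lambda_2\vee\lambda_3)$ by
\[
(\lambda_1\vee\lambda_2\vee y_C)\wedge(\bar y_C\vee\lambda_3\vee\bar z),
\]
where $y_C$ is a new variable. Then delete repeated literals and tautological clauses. Let $\psi$ be the resulting formula, and let $Y$ be the set of all variables outside $X$, including $z$. Each clause of $\psi$ has at most three literals, on distinct variables. For every assignment $\alpha$ of $X$:
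\begin{itemize}
\item[(P1)] $\alpha$ extends to a satisfying assignment of $\psi$ with $z$ false (set every $y_C$ to true);
\item[(P2)] $\alpha$ extends to a satisfying assignment of $\psi$ with $z$ true if and only if it extends to a satisfying assignment of $\varphi$.
\end{itemize}

\begin{proof} (of Theorem~\ref{thm:PO})
Each problem asks whether there exists a fair allocation $A$ such that no allocation dominates $A$, so it lies in $\Stwo$. The three reductions differ only in the goods approved by two agents.

\step{Agents:} There are two agents $h_x,h_{\bar x}$ for each $x\in X$, an agent $h_y$ and a \emph{guard} $g_y$ for each $y\in Y$, and a \emph{clause agent} for each clause of $\psi$. These agents and the wall agents are the \emph{formula agents}. There are two further agents, $p$ and $q$.

\step{Goods:} We write a room as a word in the names of the agents, where each letter stands for a good approved by that agent alone. For a literal $\lambda$ other than the positive literal $z$, let $W_\lambda$ be a word that lists, once each, the agents of the clauses containing $\lambda$. The positive literal $z$ does not occur in $\psi$, and we define $W_z$ separately below. Each variable has a room:
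\begin{align*}
x\in X:&\qquad h_x\;\; W_{\bar x}\;\; h_{\bar x}\;\; h_x\;\; W_x\;\; h_{\bar x},\\
y\in Y:&\qquad h_y\;\; W_{\bar y}\;\; g_y\;\; h_y\;\; g_y\;\; W_y\;\; h_y.
\end{align*}
There is also a room $T$ and, in parts (b) and (c), a room $R$:
\begin{center}
\begin{tabular}{lllll}
\toprule
Part & Room $T$ & Room $R$ & $W_z$ & Base utilities of $(p,q)$\\
\midrule
(a) & $p\,q\,p\,p$ & none & $q$ & $(2,1)$\\
(b) & three goods, each approved by $p$ and $q$ & $p$ & $q$ & $(2,1)$\\
(c) & $p\,q\,q\,p\,p\,p\,q\,q\,p$ & $p$ & $q\,q$ & $(4,2)$\\
\bottomrule
\end{tabular}
\end{center}
Every formula agent approves at most three goods, so the instances have the stated sparsity. Number the goods of $T$ from left to right. The base utilities are attained by the following \emph{base bundles} for $p$ and $q$: $\{3,4\}$ and $\{2\}$ in (a); $\{1,2\}$ and $\{3\}$ in (b); and $\{4,\dots,9\}$ and $\{2,3\}$ in (c).

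A satisfying assignment $\tau$ of $\psi$ yields a partial allocation $B(\tau)$ to the formula agents, as follows.
\begin{itemize}
\item Each wall agent receives its wall.
\item For $x\in X$, the agent of the true literal receives the interval spanned by its two goods. The agent of the false literal receives its one good outside this interval.
\item If $y\in Y$ is true, then $h_y$ receives the interval spanned by its first two goods, and $g_y$ receives its second good. If $y$ is false, then $h_y$ receives the interval spanned by its last two goods, and $g_y$ receives its first good.
\item The bundles so far avoid $W_\lambda$ for every true literal $\lambda$. Each clause agent receives its good in one such word $W_\lambda$.
\end{itemize}
Note that $B(\tau)$ leaves $T$ and $R$ unassigned, and also $W_z$ if $z$ is true. Let $B^+(\tau)$ be $B(\tau)$ together with the base bundles of $p$ and $q$. Every agent has positive utility in $B^+(\tau)$.

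\step{The Forward Direction.} Suppose that $\alpha$ does not extend to a satisfying assignment of $\varphi$. Let $\tau$ be the extension of $\alpha$ given by (P1). We claim that every allocation $A'$ that weakly dominates $B^+(\tau)$ has the same utilities as $B^+(\tau)$.

In $A'$ the wall agents hold their walls, so every other bundle lies in one room. The goods of a clause agent lie in distinct rooms, so its utility is exactly $1$. For $x\in X$, the agent of the true literal holds both of its goods. Its bundle therefore contains the word $W_\lambda$ of the false literal $\lambda$ and one good of $h_\lambda$, and $h_\lambda$ has utility exactly $1$. For $y\in Y$, the guard has positive utility, so $h_y$ cannot hold all three of its goods. Hence $h_y$ has utility exactly $2$. It holds its middle good, so the guard has utility exactly $1$.

Extend $\alpha$ to an assignment $\tau'$ by making $y\in Y$ true if $h_y$ holds its first two goods in $A'$, and false otherwise. For every literal $\lambda$ that is false under $\tau'$, the whole of $W_\lambda$ is held by an agent of the corresponding variable. Since all clause agents have positive utility, $\tau'$ satisfies $\psi$. By (P2), $z$ is false under $\tau'$, so $h_z$ holds $W_z$.

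It follows that the bundle of $q$ lies in $T$. So does the bundle of $p$, because its utility is at least $2$. In (a), $q$ holds good $2$, which limits $p$ to utility $2$. In (b), the two utilities sum to at most $3$. In (c), $p$ holds $\{1,\dots,6\}$ or $\{4,\dots,9\}$, which limits $q$ to utility $2$, and $p$ cannot have utility $5$ without taking all of $T$. In each case $p$ and $q$ have exactly their base utilities, and the claim follows.

By the claim, the completion $A$ of $B^+(\tau)$ has the same utilities as $B^+(\tau)$ and is PO. In (a), all utilities are $1$ or $2$, so $A$ is EQ1. Now consider (b) and (c). The path begins with a wall, so the completion extends bundles only to the right, and each bundle of $A$ meets at most one room. A clause agent thus values every bundle at $1$ or less and envies nobody. Every other agent except $q$ holds at least half of its approved goods and also envies nobody. Finally, $q$ values every other bundle at $2$ or less and has utility at least $1$. Hence $A$ is EF1.

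\step{The Reverse Direction.} Suppose that every assignment of $X$ extends to a satisfying assignment of $\varphi$. Assume, for contradiction, that $A$ is PO and satisfies the relevant fairness notion. We first observe the following.
\begin{equation}\tag{$*$}
\text{No wall agent or guard has both of its goods in the bundle of another agent.}
\end{equation}
In (b) and (c), this follows from EF1. In (a), every agent has positive utility. Otherwise, EQ1 would bound all utilities by $1$, and $A$ would be dominated by $B^+(\tau)$ for any satisfying assignment $\tau$ of $\psi$.

By $(*)$, if a wall good is held by someone other than its wall agent, then it is an end good of that bundle. We could then remove the goods of this wall from the other bundles and let the wall agent hold exactly its wall. The resulting partial allocation would dominate $A$. So all wall agents hold their walls, and all other bundles lie in single rooms.

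We next bound the utilities of the formula agents in $A$. Each clause agent has utility at most $1$. For $x\in X$, the agents $h_x$ and $h_{\bar x}$ cannot both have utility $2$. Let $\alpha(x)$ be true exactly when $h_x$ has utility $2$, so that the agent of the false literal has utility at most $1$. For $y\in Y$, the agent $h_y$ has utility at most $2$ by $(*)$. Moreover, $h_y$ and $g_y$ cannot both have utility $2$, since both would hold the middle good of $h_y$.

By (P2), $\alpha$ extends to a satisfying assignment $\tau$ of $\psi$ with $z$ true. Modify $B(\tau)$ as follows: whenever $g_y$ has utility $2$ in $A$, give $g_y$ the interval spanned by its two goods and give $h_y$ only its first good. These bundles avoid both $W_y$ and $W_{\bar y}$. The resulting partial allocation gives every formula agent at least its utility in $A$, and it leaves $T$, $R$, and $W_z$ unassigned. We may extend it by giving $T$ to $p$ and $W_z$ to $q$. In (b) and (c), we may instead give $R$ to $p$ and $T$ to $q$.

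Let $(s,t)$ be the utilities of $(p,q)$ in $A$. We compare pairs coordinatewise.
\begin{itemize}
\item[(a)] The extension gives $(3,1)$. The two goods of $q$ lie in different rooms, so $t\le1$, and then $s\le 2$ by EQ1. Thus $A$ is dominated.
\item[(b)] The extensions give $(3,1)$ and $(1,3)$. We have $s,t\le3$. A utility above $1$ is available to $p$ and $q$ only in $T$, which has three goods, so $\min\{s,t\}\le1$. Since $A$ is PO, $(s,t)$ equals $(3,1)$ or $(1,3)$. Then one of the two agents holds all of $T$, while the other has utility $1$ and values $T$ at $3$. This violates EF1.
\item[(c)] The extensions give $(5,2)$ and $(1,4)$. We have $s\le5$ and $t\le4$. If $t\ge3$, then $q$ holds $\{3,\dots,7\}$, and so $s\le1$. Hence $(s,t)\le(5,2)$ or $(s,t)\le(1,4)$, and PO forces equality. In the first case, $p$ holds four goods approved by $q$, whose utility is $2$. In the second, $q$ holds three goods approved by $p$, whose utility is $1$. Both cases violate EF1.
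\end{itemize}
In each part we have reached a contradiction.
\end{proof}

Theorem~2(a,b) of \citet{MSVV21} states that EQ1+PO and EF1+PO are NP-complete for $(6,4)$-sparse instances. The proof given there concerns hardness only. Membership in NP would imply $\mathrm{NP}=\Stwo$, so we obtain the following.

\begin{corollary}
Unless the polynomial hierarchy collapses to NP, neither EQ1+PO nor EF1+PO is in NP for $(6,4)$-sparse binary instances on a path.
\end{corollary}

\begin{remark}
\citet{IP19} use a stronger form of EF1, in which the removed good must be an end good of the bundle. Theorem~\ref{thm:PO} also holds for this form of EF1, and for the analogous form of EQ1. The reverse direction already excludes the weaker notions. In the forward direction of (a), every bundle begins with a good approved by its owner. In (b), the only envy is that of $q$ towards the two-good bundle of $p$, and removing either good eliminates it. In (c), there is no envy.
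\end{remark}

\subsection{Non-Wasteful Allocations}

Non-wastefulness can be verified directly, so the remaining three problems lie in NP.

\begin{theorem}\label{thm:NW}
For a path and binary valuations, it is NP-complete to decide whether there is a connected allocation that is
\textup{(a)} NW, or EQ1 and NW, or EF1 and NW, in each case for $(3,3)$-sparse instances;
\textup{(b)} EF1 and NW, for $(4,2)$-sparse instances;
\textup{(c)} EQ1 and NW, for $(5,2)$-sparse instances.
This holds even if every approval set is a union of at most two intervals.
\end{theorem}

We need a lemma in the spirit of \citet{MD58}, which we use again in Section~\ref{sec:easy}.

\begin{lemma}\label{lem:onetwo}
An NW allocation with all bundles of size $1$ or $2$ exists if and only if there are both an NW allocation with all bundles of size at most $2$ and a matching that covers all agents.
\end{lemma}

\begin{proof}
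Necessity is clear. For sufficiency, let $\mu(i)$ be the good matched to agent $i$. Starting from the given allocation, as long as some agent $i$ has an empty bundle, move $\mu(i)$ to $i$. Bundles remain approved intervals of size at most $2$. Each move increases the number of agents who hold their matched good, so the process stops within $n$ moves.
\end{proof}

Parts (a) and (b) reduce from satisfiability of formulas in which each clause has at most three literals, on distinct variables, and each variable occurs twice positively and once negatively. This problem is NP-complete by the reduction of \citet{T84}: give the occurrences of a variable separate names, link them by a cycle of implications, and negate variables where needed.

\begin{proof} (of part (a))
\step{Goods:} Each variable $x$ has a room of two goods $x^1,x^2$. Each clause has a room consisting of one \emph{clause good}.

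\step{Agents:} For each variable $x$, an agent $h_x$ approves $x^1$, $x^2$, and the good of the clause containing $\bar x$. For $j\in\{1,2\}$, an agent $\ell_x^j$ approves $x^j$ and the good of the $j$-th clause containing the literal $x$. Thus, each occurrence of a literal has its own \emph{literal agent}. The instance is $(3,3)$-sparse, and each approval set is a union of at most two intervals.

\step{The Forward Direction.} Given a satisfying assignment, choose one true literal in each clause and give the clause good to its agent. If $x$ is true, give $\{x^1,x^2\}$ to $h_x$. Otherwise, give $x^j$ to $\ell^j_x$ for $j\in\{1,2\}$. Together with the walls, this is an NW allocation with bundles of size at most $2$.

Each variable lies in exactly three clauses, and each clause has at most three variables. By Hall's theorem, we can assign to each variable $x$ a distinct clause in which it occurs. Match the good of that clause to the agent of $x$ who approves it. The other two agents of $x$ can be matched to $x^1$ and $x^2$, and each wall agent to a good of its wall. Lemma~\ref{lem:onetwo} now gives an NW allocation with all bundles of size $1$ or $2$. Such an allocation is both EQ1 and EF1.

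\step{The Reverse Direction.} Given an NW allocation, make $x$ false exactly when $h_x$ holds a clause good. If $x$ is false, then $x^1$ and $x^2$ must go to $\ell_x^1$ and $\ell_x^2$, who therefore hold no clause goods. Hence every clause good is held by the agent of a true literal.
\end{proof}

\begin{proof} (of part (b))
We keep the construction of part (a), but replace the room of each clause $C$ by two rooms
\[
(c^1,\,e,\,e',\,c^2)\qquad\text{and}\qquad(c^3,\,d,\,d').
\]
The agent of the $j$-th literal of $C$, if there is one, approves $c^j$ in place of the clause good. There are three new agents: $f_C$ approves the first room, $g_C$ approves the second room, and $t_C$ approves $e,e',d$. The instance is $(4,2)$-sparse, with at most two intervals per agent.

\step{The Forward Direction.} Given a satisfying assignment, choose one true literal in each clause. Give $\{x^1,x^2\}$ to $h_x$ if $x$ is true, and give $x^j$ to $\ell^j_x$ for $j\in\{1,2\}$ otherwise. If the $j$-th literal of $C$ is chosen, its agent receives $c^j$, and the other goods of $C$ are assigned as follows.
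\begin{center}
\begin{tabular}{llll}
\toprule
 & $f_C$ & $g_C$ & $t_C$\\
\midrule
$j=1$ & $\{e',c^2\}$ & $\{c^3,d,d'\}$ & $\{e\}$\\
$j=2$ & $\{c^1,e\}$ & $\{c^3,d,d'\}$ & $\{e'\}$\\
$j=3$ & $\{c^1,e,e',c^2\}$ & $\{d'\}$ & $\{d\}$\\
\bottomrule
\end{tabular}
\end{center}
Together with the walls, this allocation is NW. The agent $f_C$ holds at least two of its four goods, and each of $g_C,t_C$ holds at least one of its three goods. A literal agent values every other bundle at $1$ or less, and a wall agent values every other bundle at $0$. So the allocation is EF1.

\step{The Reverse Direction.} Consider an EF1+NW allocation, and suppose that no literal agent holds any of the goods $c^1,c^2,c^3$ of some clause $C$. Then $f_C$ holds $c^1$ and $c^2$, and hence $e$ and $e'$. Similarly, $g_C$ holds $c^3$ and $d'$, and hence $d$. Now $t_C$ has utility $0$ and values the bundle of $f_C$ at $2$, contradicting EF1. Thus, every clause has a good held by a literal agent, and we recover a satisfying assignment as in part (a).
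\end{proof}

For part (c), we reduce from the satisfiability of a system of Boolean equations of the form $w=\neg(x\wedge y)$, in which variables may repeat. This problem is NP-complete, since it expresses satisfiability of a circuit of NAND gates. The output $o$ can be forced to be true by the equation $o=\neg(o\wedge o')$, where $o'$ is a new variable.

\begin{proof} (of part (c))
\step{Goods and agents:} There is one \emph{occurrence agent} for each occurrence of a variable in an equation. We use the two kinds of rooms below, with goods numbered from left to right. Each such room has two \emph{padding agents} of its own. One approves its first three goods and the other its last three.
\begin{itemize}
\item A \emph{$t$-chain} is a room with $2t+4$ goods. Its \emph{pairs} are the sets $\{j,j+1\}$ for $3\le j\le 2t+1$, and a pair is called odd or even according to $j$. A variable with $t$ occurrences has a $t$-chain, whose $t$ odd pairs are approved by its $t$ occurrence agents, one pair each. Each even pair is approved by a new \emph{helper}, who also approves the single pair of a separate $1$-chain of its own.
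\item An equation $w=\neg(x\wedge y)$ has a \emph{gate}, which is a room with nine goods. The agents of these occurrences of $x$, $w$, and $y$ approve $\{3,4\}$, $\{4,5,6\}$, and $\{5,6,7\}$, respectively.
\end{itemize}
Finally, we add a room of three goods that are approved by one new agent only. The instance is $(5,2)$-sparse, with at most two intervals per agent. In any NW allocation, this last agent has three goods and each wall agent has two. An NW allocation is therefore EQ1 exactly when every bundle has size $2$ or $3$.

\step{The Forward Direction.} Take a solution of the system. If a variable is false, its occurrence agents take the odd pairs of its chain, and its helpers take the pairs of their own $1$-chains. If it is true, its helpers take the even pairs of its chain, and its occurrence agents go to their gates. In a gate, the bundles are as follows.
\begin{center}
\begin{tabular}{llll}
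\toprule
$(x,y,w)$ & Agent of $x$ & Agent of $w$ & Agent of $y$\\
\midrule
$(0,0,1)$ & -- & $\{4,5,6\}$ & --\\
$(1,0,1)$ & $\{3,4\}$ & $\{5,6\}$ & --\\
$(0,1,1)$ & -- & $\{4,5\}$ & $\{6,7\}$\\
$(1,1,0)$ & $\{3,4\}$ & -- & $\{5,6\}$\\
\bottomrule
\end{tabular}
\end{center}
In every chain and gate, the unassigned goods form a prefix and a suffix with two or three goods each. These go to the padding agents. The walls and the last room go to their approvers, and we obtain an EQ1+NW allocation.

\step{The Reverse Direction.} Take an EQ1+NW allocation. Since bundles have at least two goods, an agent who holds a good of its pair holds the entire pair. The good shared by two consecutive pairs of a chain is approved only by the agents of those pairs. So exactly one of any two consecutive pairs is held by its agent. It follows that the occurrence agents of a variable either all hold their pairs or all have their bundles in their gates. Make the variable true in the latter case.

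Consider the gate of $w=\neg(x\wedge y)$. If $w$ is false, then goods $4$ and $5$ must go to the agents of $x$ and $y$, so both $x$ and $y$ are true. If $w$ is true, then $x$ and $y$ are not both true, because $\{3,\dots,7\}$ cannot contain three disjoint bundles of size at least $2$. Hence every equation holds.
\end{proof}

\section{Algorithmic and Existence Results for Sparser Instances}\label{sec:easy}

We now show that none of the sparsity bounds in Theorems~\ref{thm:PO} and~\ref{thm:NW} can be lowered, unless $\mathrm{P}=\mathrm{NP}$. We begin with Pareto optimality.

\begin{theorem}\label{thm:POeasy}
Consider $(a,b)$-sparse binary instances on a path.
\textup{(a)} If $a\le2$, then the existence of a connected EQ1 and PO allocation can be decided in polynomial time.
\textup{(b)} If $a\le3$, or if $a\le5$ and $b=1$, then a connected EF1 and PO allocation always exists.
\end{theorem}

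\begin{proof} (of part (a))
Suppose that some matching covers all agents. A PO allocation that weakly dominates it has all utilities in $\{1,2\}$, so the answer is yes.

Otherwise, every allocation gives some agent utility $0$, and EQ1 means that all utilities are at most $1$. An EQ1 allocation then has the same utilities as some matching. A matching that is not maximum is dominated by the matching obtained from an augmenting path. Conversely, the completion of an undominated matching is EQ1 and PO. So the answer is yes if and only if some maximum matching is undominated.

Form a multigraph on the goods in which each agent with $D_i\neq\emptyset$ is an edge joining its approved goods, or a loop if $|D_i|=1$. In a component with $s$ goods, every maximum matching covers all $s-1$ agents if the component is a tree, and covers exactly $s$ agents otherwise. Call agent $i$ \emph{expandable} if $D_i=\{v_\ell,v_r\}$ with $\ell<r$, and the goods $v_\ell,\dots,v_{r-1}$ lie in pairwise distinct tree components. We claim that a maximum matching $M$ is dominated if and only if some agent is expandable. This condition is independent of $M$ and easy to test, so the claim completes the proof.

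Suppose that $B$ dominates $M$. Since $M$ is maximum, the same agents have positive utility in $B$ and in $M$. Thus some agent $i$ covered by $M$ has utility $2$ in $B$, and $B_i$ contains the interval spanned by $D_i$. Every other agent covered by $M$ holds a good of its own component in $B$. Counting goods shows that the component of $i$ is a tree, and that $B_i$ contains only two of its goods. It also shows that $B_i$ contains at most one good of any other tree component, and no good of a component that is not a tree. Hence $i$ is expandable.

Conversely, let $i$ be expandable. After we delete the edge $i$, the goods $v_\ell,\dots,v_r$ lie in distinct trees. Root these trees at those goods, and give each agent in them its endpoint farther from the root. Give $\{v_\ell,\dots,v_r\}$ to $i$, and follow $M$ in all other components. This partial allocation dominates $M$.
\end{proof}

\begin{proof} (of part (b))
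First, let $a\le3$, and let $A$ be a PO allocation that weakly dominates a maximum matching. Suppose that $u_i(A_j)\ge u_i(A_i)+2$. Since $|D_i|\le3$, we have $u_i(A_i)=0$. Let every agent with positive utility keep just one approved good of its bundle. Some good of $A_j$ approved by $i$ is now free. Giving it to $i$ produces a matching larger than the maximum, which is impossible. So $A$ is EF1.

Next, let $a\le5$ and $b=1$. Agents who approve nothing can be given empty bundles and ignored. Consider the partial allocations that are \emph{leximin-optimal}, meaning that their utility vector, sorted in nondecreasing order, is lexicographically largest. Since $b=1$, all their utilities are positive. We may trim their bundles so that both end goods of each bundle are approved by its owner. Among the trimmed leximin-optimal partial allocations, choose $B$ so that its leftmost assigned good is as far left as possible. Let $A$ be the completion of $B$. By optimality, $A$ has the same utilities as $B$ and is PO.

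Suppose that $u_i(A_j)\ge u_i(A_i)+2$. Since $|D_i|\le5$, we have $u_i(A_i)=1$. Let $e_1,e_2,e_3$ be three goods of $A_j$ approved by $i$, from left to right. Agent $j$ approves none of them. Let $\ell$ and $r$ be the numbers of goods of $A_j$ that $j$ approves to the left and to the right of $e_2$, so that the utilities of $(i,j)$ are $(1,\ell+r)$.

We can replace the bundles of these two agents by giving $j$ the part of $A_j$ on one side of $e_2$, and giving $i$ the rest of $A_j$. With the better side for $j$, agent $i$ gets at least $2$ and agent $j$ gets $\max\{\ell,r\}$. This is a leximin improvement if $\max\{\ell,r\}\ge2$ or $\ell+r=1$. Hence $\ell=r=1$.

Let $w$ be the good of $A_j$ to the left of $e_2$ that $j$ approves. It is the first good of $B_j$. If $w$ lies to the left of $e_1$, give $\{w\}$ to $j$ and the interval from $e_1$ to $e_3$ to $i$. The utilities $1$ and $2$ are replaced by $1$ and at least $3$, which is again a leximin improvement. So $e_1$ lies to the left of $w$, and the completion extended $B_j$ to the left. This happens only if $e_1$ lies to the left of all goods assigned in $B$. But then replacing $B_i$ by $\{e_1\}$ preserves all utilities and contradicts the choice of $B$. Hence $A$ is EF1.
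\end{proof}

We now turn to non-wastefulness. When $b\le2$, the owner of a good is a Boolean choice, which suggests a reduction to 2-SAT. The next theorem shows how far this approach extends under each fairness notion.

\begin{theorem}\label{thm:NWeasy}
For $(a,b)$-sparse binary instances on a path, one can decide in polynomial time whether there is a connected allocation that is
\textup{(a)} NW, if $a\le2$ or $b\le2$;
\textup{(b)} EF1 and NW, if $a\le2$, or $b=1$, or $(a,b)=(3,2)$;
\textup{(c)} EQ1 and NW, if $a\le2$, or $b=1$, or $a\le4$ and $b=2$.
\end{theorem}

\begin{proof}
\step{Part (a).} We decide the more general question of whether there is an NW allocation with all bundles of size at most a given bound $s$. It suffices to choose intervals $I_i\subseteq D_i$ of size at most $s$ that cover the path, even if they overlap. Indeed, we can take a minimal subcover, order it from left to right, and remove from each interval the goods of the earlier ones.

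Suppose that $b\le2$. Introduce a Boolean variable $\xi_{i,v}$ for each agent $i$ and good $v\in D_i$. For each good $v$, require that $\xi_{i,v}$ is true for at least one of its approvers. Add the clause $\neg\xi_{i,v}\vee\neg\xi_{i,v'}$ whenever the interval spanned by $v$ and $v'$ is not contained in $D_i$ or has more than $s$ goods. This is a 2-CNF formula, and any allocation of the desired kind satisfies it. Conversely, a satisfying assignment gives a cover, in which $I_i$ is spanned by the goods $v$ with $\xi_{i,v}$ true.

Suppose instead that $a\le2$. The case $s=1$ is a matching problem. If $s\ge2$, we set $I_i=D_i$ whenever $D_i$ is an interval. Every other agent can cover only one good, so it remains to match the uncovered goods to these agents.

\step{Part (b).} If $b=1$, the only candidate is $A_i=D_i$ for all $i$. For the other cases, it suffices by part (a) to show that when $a\le3$, an NW allocation with the largest number of nonempty bundles is EF1. Suppose that $u_i(A_j)\ge u_i(A_i)+2$. Then $u_i(A_i)=0$, so $A_i$ is empty. The bundle $A_j$ has at most three goods and $i$ approves two of them, so $i$ approves an end good of $A_j$. Moving this good to $i$ increases the number of nonempty bundles, a contradiction.

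\step{Part (c).} If $b=1$, there is again only one candidate. Otherwise, recall that we need an NW allocation with bundle sizes $k$ or $k+1$, where $k=\lfloor m/n\rfloor$. For $k=0$, this is a matching problem. For $k=1$, we apply Lemma~\ref{lem:onetwo} and part (a) with $s=2$. For $k\ge2$ and $a\le2$, the only candidate is $A_i=D_i$ for all $i$.

It remains to treat $k\ge2$, $a\le4$, and $b=2$. Let $\xi_{i,v}$ now indicate that $i$ receives the good $v\in D_i$. The condition that each good has exactly one owner is a 2-CNF formula. We also need the goods received by $i$ to form a member of $\mathcal F_i$, the family of intervals contained in $D_i$ that have size $k$ or $k+1$. A Boolean relation is definable by a 2-CNF formula on its coordinates if and only if it is closed under coordinatewise majority \citep{S78}. We verify this closure property for $\mathcal F_i$.

Take three members of $\mathcal F_i$. If two of them are disjoint, then they partition $D_i$, because $k\ge2$ and $|D_i|\le4$. The majority is then the third member. Otherwise, the three intervals intersect pairwise and so have a common good. Their majority is the interval from the median left endpoint to the median right endpoint. Each right endpoint exceeds the corresponding left endpoint by $k-1$ or $k$. Since the median is monotone and commutes with translation, the same holds for the two medians. The majority therefore belongs to $\mathcal F_i$.

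Each $\mathcal F_i$ involves at most four variables, so its 2-CNF formula can be found in constant time. The problem thus reduces to 2-SAT.
\end{proof}

\section{Structured Preferences}

\citet{MSVV21} solved EQ1+NW in polynomial time when every approval set is a prefix or a suffix of the path. By Theorem~\ref{thm:NW}, this cannot be extended to unions of two intervals unless $\mathrm{P}=\mathrm{NP}$. We show that it does extend to single intervals in arbitrary positions. As in the scheduling algorithm of \citet{DH11}, we first choose the bundles by solving a system of difference constraints, and only afterwards assign them to the agents.

\begin{theorem}\label{thm:interval}
If valuations are binary and each agent approves an interval of the path, then in polynomial time one can find a connected EQ1 and NW allocation or report that none exists.
\end{theorem}

\begin{proof}
Let $k=\lfloor m/n\rfloor$. The case $k=0$ is a matching problem, so let $k\ge1$. If some agent approves nothing, the answer is no. Otherwise, write $D_i=\{v_{\ell_i+1},\dots,v_{r_i}\}$ with $0\le\ell_i<r_i\le m$.

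We seek \emph{cuts} $0=t_0<t_1<\dots<t_n=m$ whose consecutive differences are $k$ or $k+1$. The \emph{block} $[t_{j-1},t_j]$ represents the goods $v_{t_{j-1}+1},\dots,v_{t_j}$, and it \emph{fits} agent $i$ if it is contained in $[\ell_i,r_i]$. An EQ1+NW allocation amounts to such cuts together with a bijection that assigns a fitting block to each agent.

Let $c(\ell,r)$ be the number of agents $i$ with $[\ell_i,r_i]\subseteq[\ell,r]$. For $-1\le s\le m$, let the integer variable $y_s$ count the cuts at positions at most $s$. Consider the following constraints, over all indices in this range:
\begin{align}
&y_{-1}=0,\quad y_0=1,\quad y_{m-1}=n,\quad y_m=n+1,\quad y_s\le y_{s+1},\label{eq:ends}\\
&y_{s+k}-y_s\le1,\qquad y_{s+k+1}-y_s\ge1,\label{eq:gaps}\\
&y_r-y_{\ell-1}\ge c(\ell,r)+1\qquad\text{whenever }c(\ell,r)\ge1.\label{eq:hall}
\end{align}
Constraints~\eqref{eq:gaps} say that any $k$ consecutive positions contain at most one cut, and that any $k+1$ consecutive positions contain at least one. So the integer solutions of~\eqref{eq:ends} and~\eqref{eq:gaps} correspond exactly to the admissible sequences of cuts. Constraint~\eqref{eq:hall} says that $[\ell,r]$ contains at least $c(\ell,r)$ blocks, which is necessary for the bijection to exist.

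To see that it is also sufficient, note that the blocks fitting a given agent are consecutive, and by~\eqref{eq:hall} there is at least one. It is therefore enough to check Hall's condition for each set $J$ of consecutive blocks: if $S$ is the set of agents all of whose fitting blocks lie in $J$, then we need $|S|\le|J|$. Suppose that $S\neq\emptyset$, and let $\ell=\min_{i\in S}\ell_i$ and $r=\max_{i\in S}r_i$. The first block inside $[\ell,r]$ is the first block fitting an agent of $S$ with $\ell_i=\ell$, so it lies in $J$. By symmetry, so does the last block inside $[\ell,r]$. Hence all blocks inside $[\ell,r]$ lie in $J$, and $|J|\ge c(\ell,r)\ge|S|$.

The system consists of $O(m^2)$ difference constraints with integer bounds on $O(m)$ variables. The Bellman--Ford algorithm finds an integer solution in polynomial time or shows that there is none. A bipartite matching computation then assigns the blocks to the agents.
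\end{proof}

\section{Concluding Remarks}

We classified five existence problems for connected allocations of a path under binary valuations, for every level of sparsity. For non-wastefulness, either fairness notion turns the easy case of two approvers per good into a hard one, but the two notions do so at different values of $a$. For Pareto optimality, the complexity passes directly from P to $\Stwo$-complete, and hardness does not require any two agents to approve the same good.

Our result for intervals covers only EQ1 with non-wastefulness. We do not know the complexity of EQ1+PO when each agent approves a single interval. It would also be interesting to determine when the EF1+PO allocations of Theorem~\ref{thm:POeasy}(b) can be found efficiently, since our proof establishes only their existence.

\begin{thebibliography}{99}\small

\bibitem[Arkin et~al.(2015)]{ABC15}
E.~M. Arkin, A.~Banik, P.~Carmi, G.~Citovsky, M.~J. Katz, J.~S.~B. Mitchell, and M.~Simakov. Choice is hard. In \emph{ISAAC}, 2015.

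\bibitem[Bandopadhyay et~al.(2026)]{BDD26}
S.~Bandopadhyay, A.~Datta, P.~Dey, A.~Hota, and A.~Sahu. Fair, efficient and connected allocations on graphs. arXiv:2608.18703, 2026.

\bibitem[Bil\`o et~al.(2022)]{BCF22}
V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131, 2022.

\bibitem[Bouveret et~al.(2017)]{BCE17}
S.~Bouveret, K.~Cechl\'arov\'a, E.~Elkind, A.~Igarashi, and D.~Peters. Fair division of a graph. In \emph{IJCAI}, 2017.

\bibitem[Bouveret and Lang(2008)]{BL08}
S.~Bouveret and J.~Lang. Efficiency and envy-freeness in fair division of indivisible goods: Logical representation and complexity. \emph{Journal of Artificial Intelligence Research}, 32, 2008.

\bibitem[Caragiannis et~al.(2019)]{CKM19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

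\bibitem[de~Keijzer et~al.(2009)]{KBKZ09}
B.~de~Keijzer, S.~Bouveret, T.~Klos, and Y.~Zhang. On the complexity of efficiency and envy-freeness in fair division of indivisible goods with additive preferences. In \emph{ADT}, 2009.

\bibitem[D\"urr and Hurand(2011)]{DH11}
C.~D\"urr and M.~Hurand. Finding total unimodularity in optimization problems solved by linear programs. \emph{Algorithmica}, 59, 2011. arXiv:cs/0602016.

\bibitem[Freeman et~al.(2019)]{FSVX19}
R.~Freeman, S.~Sikdar, R.~Vaish, and L.~Xia. Equitable allocations of indivisible goods. In \emph{IJCAI}, 2019.

\bibitem[Igarashi(2023)]{I23}
A.~Igarashi. How to cut a discrete cake fairly. In \emph{AAAI}, 2023.

\bibitem[Igarashi and Peters(2019)]{IP19}
A.~Igarashi and D.~Peters. Pareto-optimal allocation of indivisible goods with connectivity constraints. In \emph{AAAI}, 2019. arXiv:1811.04872.

\bibitem[Kawase et~al.(2024)]{KRS24}
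Y.~Kawase, B.~Roy, and M.~A. Sanpui. Contiguous allocation of indivisible items on a path. arXiv:2401.04318, 2024.

\bibitem[Mendelsohn and Dulmage(1958)]{MD58}
N.~S. Mendelsohn and A.~L. Dulmage. Some generalizations of the problem of distinct representatives. \emph{Canadian Journal of Mathematics}, 10, 1958.

\bibitem[Misra et~al.(2021)]{MSVV21}
N.~Misra, C.~Sonar, P.~R. Vaidyanathan, and R.~Vaish. Equitable division of a path. arXiv:2101.09794, 2021.

\bibitem[Schaefer(1978)]{S78}
T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem[Stockmeyer(1976)]{S76}
L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1), 1976.

\bibitem[Suksompong(2019)]{S19}
W.~Suksompong. Fairly allocating contiguous blocks of indivisible items. \emph{Discrete Applied Mathematics}, 260, 2019.

\bibitem[Tovey(1984)]{T84}
C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8(1), 1984.

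\bibitem[Wrathall(1976)]{W76}
C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1), 1976.

\end{thebibliography}
\end{document}
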